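# A Large Constant Eigenvalue Ratio Forces Cluster Structure, with Application to Decentralized Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster networks have two-time-scale dynamics. We prove a converse whose constants depend on neither the number of nodes nor the number of clusters. Let $0=\lambda_1<\lambda_2\le\cdots$ be the Laplacian eigenvalues of a connected undirected weighted graph, and suppose that $\varepsilon=\lambda_r/\lambda_{r+1}$ is below a universal constant for some $r\ge2$. Then the graph contains $r$ disjoint clusters covering all but an $O(\varepsilon)$ fraction of the nodes. Each has algebraic connectivity $\Omega(\lambda_{r+1})$ and a sparse boundary, and their indicators span the slow eigenspace up to $O(\sqrt\varepsilon)$ in operator norm. For convex costs with bounded gradients, under a step-size bound, the continuous-time decentralized gradient method is then tracked for all time, apart from a fast transient, by the same method on an explicit $r$-node network. The argument also bounds the ratio of consecutive nonzero eigenvalues by a universal constant on compact connected manifolds with nonnegative Ricci curvature and empty or smooth convex boundary.

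## I. Introduction

We consider $N$ nodes that minimize a sum of local costs by the decentralized consensus-based gradient (DCG) method. If the network consists of $r$ well-connected clusters with few links between them, each cluster agrees quickly and the clusters then approach one another slowly. This is the basis of slow coherency and area aggregation [2], [3]. Dutta, Masrourisaadat and Doan [1] used it to bound the convergence rate of DCG. The common aim is to replace $N$ nodes by $r$ clusters, and these works assume that a suitable partition is given.

Having two time scales, however, is a property of the spectrum: $\varepsilon=\lambda_r/\lambda_{r+1}$ is small. We ask whether this alone produces the clusters and the $r$-node model. Large networks can have many clusters, so the answer should not deteriorate with $r$.

The known spectral converses do deteriorate. Davies [4] obtained metastable regions when $\varepsilon$ is small in terms of $r$. For the normalized Laplacian, Lee, Oveis Gharan and Trevisan [5, Theorem 4.10] find $(1-3\delta)r$ disjoint sparse sets when $\lambda_{(1+\delta)r}/\lambda_r\gtrsim\delta^{-9}\log^2r$. Kwok et al. [6] find $r$ disjoint sets of conductance $\mathrm{poly}(r)\lambda_r/\sqrt{\lambda_{r+1}}$. Oveis Gharan and Trevisan [7, Corollary 1.8] obtain a partition with inner conductance $\Omega(\lambda_{r+1}/r)$ and outer conductance $O(r^3\sqrt{\lambda_r})$ when $\lambda_{r+1}\gtrsim r^2\sqrt{\lambda_r}$, and they ask whether a constant gap suffices. The faster algorithms in [8] also lose powers of $r$, and the analysis of spectral clustering in [9] assumes that sparse sets exist.

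Two related results allow any number of clusters. Kun [10] decomposes bounded-degree approximations of property (T) groups into expanders after changing $o(N)$ edges, without matching the components to eigenvalues. Kitaev [11] treats almost idempotent channels in a stronger norm, which an eigenvalue gap controls in general only when $\varepsilon\log N$ is small.

**Main contributions.** Let the graph be connected and undirected, with $\varepsilon$ below a universal constant.

- Theorem 1 gives exactly $r$ clusters, with inner and outer guarantees for every cluster and no loss in $r$ or $N$. This answers the constant-gap question of [7] in the form where an $O(\varepsilon)$ fraction of the nodes may remain outside the clusters. Theorem 1 is false without this allowance.
- Theorem 2 reduces DCG to DCG on $r$ nodes, uniformly in time, for convex costs with bounded gradients and under a step-size bound.

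The method also applies to compact manifolds with nonnegative Ricci curvature and empty or smooth convex boundary. Theorem 3 shows that there $\lambda_{r+1}\le K\lambda_r$ for all $r\ge2$, with $K$ universal. This question arose from work of Funano and Shioya [12], [14]. The earlier bounds we know depend on $r$ [12], [13] or on the dimension [14].

**Technical approach.** We work on the graph of the resolvent, where every moderately sparse set is close to a very sparse one. This observation, and the idea of extracting small sparse sets first, come from Kun [10]. Our key step is an uncrossing estimate that prevents errors from accumulating as clusters are removed, so that no slow mode is lost.

We also use minimum-cut improvement as in [15], sets that cannot be improved by shrinking as in [7], and the Lyapunov approach to Poincaré inequalities [16]. The aggregate links are a version of the soft capacities of [17]. As in [1], the dynamics are analyzed with a composite Lyapunov function.

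**Notation.** The letter $K$ denotes universal constants that may change from line to line. Nodes have masses $m_i>0$, and links have weights $w_{ij}=w_{ji}\ge0$. We write $m(S)=\sum_{i\in S}m_i$ and
$$\langle x,x'\rangle=\sum_i m_ix_ix_i',\qquad (Lx)_i=\frac1{m_i}\sum_jw_{ij}(x_i-x_j),\qquad \mathcal E(x)=\sum_{i<j}w_{ij}(x_i-x_j)^2 .$$
Unit masses give the usual Laplacian, and degrees give the normalized one. Let $\Delta=\max_i m_i^{-1}\sum_jw_{ij}$, so that $\|L\|\le2\Delta$.

For the subgraph induced on $S$, with the same masses, $L_S$, $\mathcal E_S$ and $\sigma_2(S)$ denote its Laplacian, energy and second smallest eigenvalue. Singletons have $\sigma_2=\infty$. A quadratic form written with two arguments is the associated symmetric bilinear form.

## II. Problem Formulation

Node $i$ of a graph $G$ on $V=\{1,\dots,N\}$ holds a function $f_i:\mathbb R\to\mathbb R$. The nodes minimize $\sum_if_i$ by running, with unit masses,
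$$\dot x_i=-(Lx)_i-\gamma(t)f_i'(x_i).\tag{1}$$

Let $0=\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L$, and fix $2\le r<N$. Let $\Pi$ be the orthogonal projector onto the first $r$ eigenvectors. Vectors in its range are called *slow*.

**Assumption 1.** $G$ is undirected and connected, and $\varepsilon=\lambda_r/\lambda_{r+1}\le\varepsilon_0$, where $\varepsilon_0>0$ is a sufficiently small universal constant.

**Assumption 2.** Each $f_i$ is continuously differentiable and $\mu$-strongly convex, with $\mu\ge0$, and $\sum_i f_i$ has a minimizer $x^\star$. All the $|f_i'|$ are at most $\ell$ on an interval containing $x^\star$ and all coordinates of the trajectories considered. The step size $\gamma\ge0$ is continuous, and $2\mu\gamma(t)\le\lambda_{r+1}$.

**Remark 1.** Assumption 2 is used only in Theorem 2. When $\mu>0$, one may take the interval spanned by the initial values and the minimizers of the $f_i$. We have not optimized constants, and the $\varepsilon_0$ given by our proof is very small.

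## III. Dynamics of DCG over Cluster Networks

### A. Fast and slow variables

A node lying between clusters may be shared among them. A *membership matrix* is a nonnegative $N\times r$ matrix $H=(h_{i\alpha})$ with unit row sums and no zero column. The cluster masses and the slow variable are
$$M_\alpha=\sum_im_ih_{i\alpha},\qquad (Rx)_\alpha=\frac1{M_\alpha}\sum_im_ih_{i\alpha}x_i .$$
We give $\mathbb R^r$ the inner product with weights $M_\alpha$. The size of the fast variable is
$$\mathcal W(x)=\sum_{i,\alpha}m_ih_{i\alpha}\big(x_i-(Rx)_\alpha\big)^2=\|x\|^2-\|Rx\|^2.\tag{2}$$
We call $H$ *coherent* if, with the universal constant supplied by Theorem 1 below,
$$\mathcal W(x)\le K\,\mathcal E(x)/\lambda_{r+1}\quad\text{for all }x.\tag{3}$$

### B. The aggregate network

Put $s=\sqrt{\lambda_r\lambda_{r+1}}$ and define
$$\hat{\mathcal E}(y)=\min_x\Big\{\mathcal E(x)+s\sum_{i,\alpha}m_ih_{i\alpha}(x_i-y_\alpha)^2\Big\}.\tag{4}$$
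The minimum equals $s\|y\|^2-s^2\langle Hy,(L+sI)^{-1}Hy\rangle$. The matrix $s(L+sI)^{-1}$ is stochastic. Hence $\hat{\mathcal E}$ is the energy of an undirected $r$-node graph with weights
$$\hat w_{\alpha\beta}=s^2\langle h_{\cdot\alpha},(L+sI)^{-1}h_{\cdot\beta}\rangle\ge0 .$$
Let $\hat L$ be its Laplacian with masses $M_\alpha$, and let $\hat\lambda_1\le\dots\le\hat\lambda_r$ be its eigenvalues. The aggregate DCG method is
$$\dot y_\alpha=-(\hat Ly)_\alpha-\gamma(t)\hat f_\alpha'(y_\alpha),\qquad \hat f_\alpha=\frac1{M_\alpha}\sum_im_ih_{i\alpha}f_i.\tag{5}$$
For unit masses, $\sum_\alpha M_\alpha\hat f_\alpha=\sum_if_i$, so (1) and (5) solve the same problem.

**Lemma 1.** Let Assumption 1 hold and let $H$ be coherent. For every slow $z$ and every $e$:

(a) $(1-K\varepsilon)\|z\|^2\le\|Rz\|^2\le\|z\|^2$, and $\|R(I-\Pi)\|\le K\sqrt\varepsilon$;

(b) $|\hat\lambda_k-\lambda_k|\le K\sqrt\varepsilon\,\lambda_k$ for $k\le r$;

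(c) $|\hat{\mathcal E}(Re,Rz)-\mathcal E(e,z)|\le K\sqrt{\varepsilon\,\mathcal E(e)\mathcal E(z)}$.

*Proof.* Scale so that $\lambda_{r+1}=1$ and $s=\sqrt\varepsilon$. The first part of (a) follows from (2) and (3). Thus $R$ maps the slow space bijectively onto $\mathbb R^r$, and $R\Pi R^*\succeq(1-K\varepsilon)I$. Since $RR^*\preceq I$, the second part follows.

Taking $x=z$ in (4) gives $\hat{\mathcal E}(Rz)\le(1+Ks)\mathcal E(z)$. For $y=Rz$ and any $x=z+v$, Jensen's inequality shows that the expression in (4) is at least
$$\mathcal E(z)+2\langle v,Lz\rangle+\mathcal E(v)+s\|Rv\|^2 .$$
We have $\|Lz\|^2\le\varepsilon\mathcal E(z)$ and $\mathcal E(Lz)\le\varepsilon^2\mathcal E(z)$. Therefore
$$|\langle v,Lz\rangle|=|\langle Rv,RLz\rangle+\mathcal W(v,Lz)|\le\|Rv\|\sqrt{\varepsilon\mathcal E(z)}+K\varepsilon\sqrt{\mathcal E(v)\mathcal E(z)}.$$
Completing squares gives $\hat{\mathcal E}(Rz)\ge(1-\varepsilon/s-K\varepsilon^2)\mathcal E(z)$. So $|\hat{\mathcal E}(Rz)-\mathcal E(z)|\le K\sqrt\varepsilon\,\mathcal E(z)$. This proves (b) by (a) and the min–max principle, and proves (c) for slow $e$ by polarization.

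If $\Pi e=0$, then $\mathcal E(e,z)=0$ and $\hat{\mathcal E}(Re)\le\hat\lambda_r\|e\|^2\le2\varepsilon\mathcal E(e)$, so Cauchy–Schwarz gives (c). Splitting a general $e$ into its two components completes the proof. ∎

## IV. Main Results

We construct the clusters on an auxiliary graph. Call symmetric weights $J_{ij}\ge0$, with loops allowed, *$\varepsilon$-split* if $\sum_jJ_{ij}=m_i$ and their Laplacian has $r$ eigenvalues in $[0,\varepsilon]$ and all others at least $1/2$. Write $\mathcal J$ for their energy, $\partial S=\mathcal J(\mathbf 1_S)$ for the weight of a cut, and $\Pi$ for the slow projector. Then
$$\|(I-\Pi)x\|^2\le2\mathcal J(x),\qquad \mathcal J(\Pi x)\le\varepsilon\|x\|^2.\tag{6}$$

Suppose that nonzero vectors $x_\alpha$ have disjoint supports and satisfy $\mathcal J(x_\alpha)\le\eta\|x_\alpha\|^2$, with $\eta<1/4$. An edge meets at most two supports, so every $x$ in their span has $\mathcal J(x)\le2\eta\|x\|^2$. By (6), $\|(I-\Pi)x\|^2\le4\eta\|x\|^2$. Hence there are at most $r$ such vectors. If there are exactly $r$, their span $X$ has the dimension of the slow space, and its orthogonal projector satisfies
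$$\|Q_X-\Pi\|\le2\sqrt\eta.\tag{7}$$

When $G$ is scaled so that $\lambda_{r+1}=1$, its *resolvent graph* is
$$J_{ij}=m_iP_{ij},\qquad P=(I+L)^{-1}.$$
Its Laplacian $I-P$ has eigenvalues $\lambda_k/(1+\lambda_k)$. So it is $\varepsilon$-split, it has the same $\Pi$ as $G$, and $\mathcal J\le\mathcal E$.

The next three lemmas are proved in the Appendix. Lemma 2 is the central one. In Lemmas 3 and 4, Assumption 1 holds, $\lambda_{r+1}=1$, and $J$ is the resolvent graph.

**Lemma 2.** Every $\varepsilon$-split graph with $0<\varepsilon\le\varepsilon_0$ has $r$ disjoint nonempty sets $T_\alpha$ with $\partial T_\alpha\le2000\,\varepsilon\,m(T_\alpha)$.

**Lemma 3.** Given such sets, there are disjoint nonempty sets $C_1,\dots,C_r$ with
$$m(C_\alpha\triangle T_\alpha)\le K\varepsilon\,m(T_\alpha),\qquad \sigma_2(C_\alpha)\ge1/K,\qquad \mathcal E(\mathbf 1_{C_\alpha})\le K\varepsilon\sqrt\Delta\,m(C_\alpha).$$
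Here $\sigma_2$ refers to subgraphs of $G$.

**Lemma 4.** Let $C_1,\dots,C_r$ be disjoint nonempty sets with $\sigma_2(C_\alpha)\ge1/K$. Suppose that $\partial S\ge m(S)/4$ for every $S$ disjoint from them. Then there is a coherent $H$ with $h_{i\alpha}=1$ for $i\in C_\alpha$.

**Theorem 1.** Under Assumption 1, for arbitrary positive masses, there are disjoint nonempty sets $C_1,\dots,C_r$ with the following properties. Let $C_0$ be the set of remaining nodes, and let $Q$ be the orthogonal projector onto the span of $\mathbf 1_{C_1},\dots,\mathbf 1_{C_r}$.

1. Every cluster satisfies $\sigma_2(C_\alpha)\ge\lambda_{r+1}/K$.
2. The links leaving each cluster have total weight at most $K\lambda_r\sqrt{\Delta/\lambda_{r+1}}\;m(C_\alpha)$.
3. $m(C_0)\le K\varepsilon\,m(V)$.
4. $\|Q-\Pi\|\le K\sqrt\varepsilon$.
5. There is a coherent membership matrix with $h_{i\alpha}=1$ for $i\in C_\alpha$.

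**Remark 2.** For the normalized Laplacian, every cluster has inner conductance at least $\lambda_{r+1}/K$ and outer conductance at most $K\lambda_r/\sqrt{\lambda_{r+1}}\le K\sqrt{\lambda_r}$. Without a gap, a bound of the form $O(\sqrt{\lambda_r})$ must carry a factor growing with $r$ [5].

The proof is constructive. It uses a number of exact arithmetic operations, eigenvector computations and maximum flows that is polynomial in $N$, $\Delta/\lambda_{r+1}$ and $\log(m(V)/\min_im_i)$.

*Proof of Theorem 1.* Scale so that $\lambda_{r+1}=1$. Lemmas 2 and 3 give parts 1 and 2. Since $\sum_jJ_{ij}=m_i$,
$$\partial C_\alpha\le\partial T_\alpha+m(C_\alpha\triangle T_\alpha)\le K\varepsilon\,m(C_\alpha),$$
and (7) gives part 4. Part 3 follows from $\mathbf 1_{C_0}=(\Pi-Q)\mathbf 1$.

For $S\subseteq C_0$ we have $Q\mathbf 1_S=0$, so $\|\Pi\mathbf 1_S\|^2\le K\varepsilon\,m(S)\le m(S)/2$. By (6), $\partial S\ge m(S)/4$. Lemma 4 now gives part 5. ∎

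For the dynamics, define
$$a(t)=e^{2\mu\int_0^t\gamma},\qquad \Gamma(t)=\frac1{a(t)}\Big(\frac{\|x(0)-x^\star\mathbf 1\|^2}{N}+\frac{\ell^2}{\hat\lambda_2}\int_0^ta(\tau)\gamma(\tau)^2\,d\tau\Big).$$
The *fast transient* is $b(t)=e^{-tL}(I-\Pi)x(0)$. It satisfies $\|b(t)\|\le e^{-\lambda_{r+1}t}\|b(0)\|$.

**Theorem 2.** Let the masses be one, let Assumptions 1 and 2 hold, and take $H$ from Theorem 1. Let $x$ solve (1), and let $y$ solve (5) with $y(0)=Rx(0)$. Then for all $t\ge0$,
$$\frac1N\|y(t)-x^\star\mathbf 1\|^2\le\Gamma(t),\qquad \frac1N\|x(t)-Hy(t)-b(t)\|^2\le K\sqrt\varepsilon\;\Gamma(t).$$

**Remark 3.** The aggregate network does not depend on the costs or the step size. For $\mu>0$ and $\gamma(t)=1/(\mu(t+t_0))$ with $t_0=2/\lambda_{r+1}$,
$$\Gamma(t)\le\frac{t_0^2\,\|x(0)-x^\star\mathbf 1\|^2}{N(t+t_0)^2}+\frac{\ell^2}{\mu^2\hat\lambda_2(t+t_0)}.$$
The eigenvalue $\hat\lambda_2$ involves the masses $M_\alpha$, so the convergence time still depends on the cluster sizes. We do not claim that the factor $\sqrt\varepsilon$ in Theorem 2 is optimal.

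*Proof of Theorem 2.* Rescale time so that $\lambda_{r+1}=1$. Put $q=N\ell^2\gamma^2$ and $Y=\|y-x^\star\mathbf 1\|^2$. The vector $(\hat f'_\alpha(x^\star))_\alpha$ is orthogonal to $\mathbf 1$ and has norm at most $\ell\sqrt N$. Strong convexity therefore gives
$$\dot Y\le-2\mu\gamma Y-2\hat{\mathcal E}(y)+2\sqrt{q\hat{\mathcal E}(y)/\hat\lambda_2}\le-2\mu\gamma Y-\hat{\mathcal E}(y)+q/\hat\lambda_2.\tag{8}$$
Since $Y(0)\le\|x(0)-x^\star\mathbf 1\|^2$, integration proves the first bound.

Let $z(t)$ be the slow vector with $Rz=y$, and set $e=x-z-b$. By (2), $\langle e,\dot z\rangle=\langle Re,\dot y\rangle+\mathcal W(e,\dot z)$. Hence
$$\begin{aligned}\frac12\frac d{dt}\|e\|^2={}&-\mathcal E(e)+\big[\hat{\mathcal E}(Re,y)-\mathcal E(e,z)\big]-\mathcal W(e,\dot z)\\&-\gamma\sum_{i,\alpha}h_{i\alpha}f_i'(y_\alpha)\big(e_i-(Re)_\alpha\big)-\gamma\sum_{i,\alpha}h_{i\alpha}\big(f_i'(x_i)-f_i'(y_\alpha)\big)e_i.\end{aligned}\tag{9}$$
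Lemma 1 gives $\mathcal E(z)\le2\hat{\mathcal E}(y)$ and
$$\mathcal W(\dot z)\le\|\dot z\|^2\le2\|\dot y\|^2\le K\big(\varepsilon\hat{\mathcal E}(y)+q\big).$$
By Lemma 1(c), (3) and Cauchy–Schwarz, the second, third and fourth terms of (9) are each at most $K\sqrt{\mathcal E(e)(\varepsilon\hat{\mathcal E}(y)+q)}$. The first four terms thus sum to at most $K(\varepsilon\hat{\mathcal E}(y)+q)$.

For the last term, write $\xi=x_i-y_\alpha$ and $p_{i\alpha}=z_i+b_i-y_\alpha$, so that $e_i=\xi-p_{i\alpha}$. Assumption 2 implies $\mu|\xi|\le2\ell$. Therefore
$$\big(f_i'(x_i)-f_i'(y_\alpha)\big)e_i\ge\mu\xi^2-2\ell|p_{i\alpha}|\ge\mu e_i^2-6\ell|p_{i\alpha}|-\mu p_{i\alpha}^2 .$$
Let $\rho^2=\sum h_{i\alpha}p_{i\alpha}^2$, so that $\rho\le\sqrt{\mathcal W(z)}+\|b\|$. We have $\mathcal W(z)\le\|z-x^\star\mathbf 1\|^2\le2Y$ and $\|b\|\le\|x(0)-x^\star\mathbf 1\|$. By Assumption 2, both $\mu\sqrt Y$ and $\mu\|x(0)-x^\star\mathbf 1\|$ are at most $2\ell\sqrt N$. Thus $\mu\rho\le K\ell\sqrt N$, and the last term of (9) is at most
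$$-\mu\gamma\|e\|^2+K\rho\sqrt q\le-\mu\gamma\|e\|^2+K\sqrt\varepsilon\,(\rho^2+q/\varepsilon).$$

Now use $\rho^2\le K\hat{\mathcal E}(y)+2\|b\|^2$ and $\hat\lambda_2\le2\varepsilon$. For a fixed universal $K_1$ we obtain
$$\frac d{dt}\|e\|^2\le-2\mu\gamma\|e\|^2+K_1\sqrt\varepsilon\,\big(\hat{\mathcal E}(y)+\|b\|^2+q/\hat\lambda_2\big).$$
Also $\frac d{dt}\|b\|^2\le-2\|b\|^2\le-(2\mu\gamma+1)\|b\|^2$. Together with (8), this shows that the composite Lyapunov function $\mathcal V=\|e\|^2+K_1\sqrt\varepsilon\,(Y+\|b\|^2)$ satisfies
$$\dot{\mathcal V}\le-2\mu\gamma\mathcal V+2K_1\sqrt\varepsilon\,q/\hat\lambda_2 .$$

The vector $e(0)$ is slow, and $Re(0)=-Rb(0)$. Lemma 1(a) gives $\|e(0)\|^2\le K\varepsilon\|b(0)\|^2$. Integration now yields $\mathcal V(t)\le K\sqrt\varepsilon\,N\Gamma(t)$. Finally, $x-Hy-b=e+(z-Hy)$, and $\|z-Hy\|^2\le\mathcal W(z)\le K\varepsilon Y$ by Jensen's inequality and (3). ∎

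**Remark 4.** For variables in $\mathbb R^d$, apply the matrices coordinatewise, read products as inner products, and replace the interval in Assumption 2 by a convex set. The proof and its constants are unchanged.

Lemma 2 can also be used to rule out a separation of time scales.

**Theorem 3.** Consider a compact connected Riemannian manifold of any dimension, with nonnegative Ricci curvature and empty or smooth convex boundary. Its Neumann eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ satisfy $\lambda_{r+1}\le K\lambda_r$ for every $r\ge2$.

*Proof.* Let $L\ge0$ be the Laplacian and $m$ the volume. We use the following consequence of the reverse local Poincaré inequality, valid under these hypotheses ([18, Section 4.7], and [19, Chapter 3] for convex boundary):
$$|\nabla e^{-tL}f|^2\le\|f\|_\infty^2/(2t).\tag{10}$$

Scale so that $\lambda_{r+1}=1$. We may assume $\varepsilon=\lambda_r\le\varepsilon_0$. Partition the manifold into finitely many cells $X_i$ of positive volume, and set
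$$m_i=m(X_i),\qquad J_{ij}=\langle\mathbf 1_{X_i},(I+L)^{-1}\mathbf 1_{X_j}\rangle.$$
Then $\mathcal J$ is the form of the bounded operator $L(I+L)^{-1}$, restricted to step functions. By min–max, its $(r+1)$st eigenvalue is at least $1/2$. Its $r$th eigenvalue tends to $\varepsilon/(1+\varepsilon)<\varepsilon$ as the cells shrink. So a fine enough partition gives an $\varepsilon$-split graph.

Lemma 2 yields disjoint sets $T_1,\dots,T_r$ of positive volume with
$$\|(I-\Pi)\mathbf 1_{T_\alpha}\|^2\le2\,\partial T_\alpha\le K\varepsilon\,m(T_\alpha),$$
where $\Pi$ is now the slow projector of the manifold.

Take $t=\varepsilon^{-1/2}$ and $g_\alpha=e^{-tL}\mathbf 1_{T_\alpha}$. Separating slow and fast components gives
$$\|g_\alpha-\mathbf 1_{T_\alpha}\|^2\le(t^2\varepsilon^2+K\varepsilon)\,m(T_\alpha)\le K\varepsilon\,m(T_\alpha).$$
Since $g_\alpha\ge0$ and $\sum_\alpha g_\alpha\le1$, the functions $\chi_\alpha=\min\{1,(4g_\alpha-2)_+\}$ are nonzero on disjoint sets. Outside the set where $|g_\alpha-\mathbf 1_{T_\alpha}|\ge1/4$, we have $\chi_\alpha=\mathbf 1_{T_\alpha}$ and $\nabla\chi_\alpha=0$. That set has volume at most $K\varepsilon\,m(T_\alpha)$. By (10),
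$$\|\chi_\alpha\|^2\ge m(T_\alpha)/2,\qquad \int|\nabla\chi_\alpha|^2\le K\varepsilon^{3/2}m(T_\alpha).$$
Min–max gives $\varepsilon=\lambda_r\le K\varepsilon^{3/2}$. Since $\varepsilon>0$, it is bounded below by a universal constant. ∎

## V. Examples

### A. A star

Take a star with $r$ leaves, unit weights and unit masses. Then $\lambda_r=1$ and $\lambda_{r+1}=N=r+1$, so $\varepsilon=1/N$. The fast eigenvector is $(r,-1,\dots,-1)$.

A family of $r$ disjoint nonempty sets either omits one node or merges two. Omitting the center gives $\|Q-\Pi\|=\sqrt\varepsilon$, and every other choice gives $\|Q-\Pi\|\ge1/2$. For large $r$, the set $C_0$ in Theorem 1 must therefore contain $1=\varepsilon N$ node. Parts 3 and 4 have the optimal order.

### B. A long bridge

Join two nodes of mass $n$ by a path of $p\ge2$ unit links whose inner nodes have unit mass. As $n\to\infty$,
$$n\lambda_2\to2/p,\qquad \lambda_3\to2-2\cos(\pi/p)\ge4/p^2.$$
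For $r=2$ and large $n$, the bound in part 2 is at most a universal constant, while every cut has weight at least one. So part 2 also has the optimal order.

Cutting one link and summing external weights, as in [1], [2], gives an aggregate eigenvalue asymptotic to $2/n$. This is too large by a factor $p$, although $\varepsilon\to0$. For this reason (4) uses effective conductances.

## Appendix

### A. Proof of Lemma 2

We use two standard forms of Cheeger's inequality [20], for graphs whose weighted degrees are at most their masses.

- A nonzero vector with Rayleigh quotient $\nu$ has, inside its support, a nonempty set $A$ with cut weight at most $\sqrt{2\nu}\,m(A)$.
- If the second eigenvalue is $\nu$, there is a nonempty set $A$ with at most half the total mass and cut weight at most $\sqrt{2\nu}\,m(A)$.

Both sets are found by thresholding.

Put $\kappa=1/144$ and $\phi=2000\varepsilon\le\kappa/2$. Call a nonempty set $T$ *tight* if
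$$\partial T-\partial T'\le\phi\,m(T\setminus T')\quad\text{for all }T'\subseteq T.\tag{11}$$
Taking $T'=\emptyset$ shows that $\partial T\le\phi\,m(T)$.

**Claim.** Let $U$ be a union of disjoint tight sets. If a nonempty $A\subseteq V\setminus U$ has $\partial A\le\kappa\,m(A)$, then $V\setminus U$ contains a tight set of mass at most $\frac54m(A)$.

To prove this, let $S\subseteq V$ minimize $\partial S+m(S\triangle A)/36$, which is a minimum-cut problem. Comparison with $A$ gives $m(S\triangle A)\le m(A)/4$. Thus
$$m(S)\le\tfrac54m(A),\qquad m(S\cap U)\le\tfrac14m(A),\qquad m(S\setminus U)\ge\tfrac34m(A).\tag{12}$$

First we show that $S$ is very sparse. Let $g=\Pi\mathbf 1_S$ and $Z=\{|g-\mathbf 1_S|\ge1/3\}$. By (6), $m(Z)\le18\,\partial S$ and $\mathcal J(g)\le\varepsilon\,m(S)$. For $\theta\in(1/3,2/3)$, the set $S_\theta=\{g>\theta\}$ differs from $S$ only within $Z$. Minimality gives $\partial S\le\partial S_\theta+m(Z)/36$, so $\partial S\le2\,\partial S_\theta$.

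An edge cut by some $S_\theta$ is cut by $S$ or touches $Z$. These edges have total weight at most $19\,\partial S$. Averaging over $\theta$ and applying Cauchy–Schwarz on these edges gives
$$\partial S\le6\int_{1/3}^{2/3}\partial S_\theta\,d\theta\le6\sqrt{19\,\partial S\cdot\varepsilon\,m(S)} .$$
Hence $\partial S\le684\,\varepsilon\,m(S)\le855\,\varepsilon\,m(A)$.

Next we remove $U$. Cuts satisfy $\partial(X\setminus T)+\partial(T\setminus X)\le\partial X+\partial T$ for all sets $X$ and $T$. When $T$ is tight, (11) gives
$$\partial(X\setminus T)\le\partial X+\phi\,m(X\cap T).$$
Apply this successively to the tight sets forming $U$. Whatever their number and sizes,
$$\partial(S\setminus U)\le\partial S+\phi\,m(S\cap U).$$
By (12),
$$\partial(S\setminus U)-\phi\,m(S\setminus U)\le(855\,\varepsilon-\phi/2)\,m(A)<0 .$$
A minimizer of $\partial T-\phi\,m(T)$ over $T\subseteq S\setminus U$ is therefore nonempty and tight. It is found by another minimum cut. This proves the claim.

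**Construction.** Start with $U=\emptyset$. While some nonzero $g$ vanishing on $U$ has $\mathcal J(g)\le\frac{\kappa^2}2\|g\|^2$, Cheeger's inequality and the claim give a tight set $T\subseteq V\setminus U$, which we process as follows.

Suppose the subgraph of $J$ induced on $T$ has second eigenvalue below $\kappa^2/32$. Then there is a nonempty $A\subset T$ with $m(A)\le m(T)/2$ whose edges to $T\setminus A$ have weight $J(A,T\setminus A)\le\kappa\,m(A)/4$. By (11),
$$\partial A=2J(A,T\setminus A)+\partial T-\partial(T\setminus A)\le\kappa\,m(A).$$
Use the claim to replace $T$ by a tight subset of $V\setminus U$ of mass at most $\frac58m(T)$. After finitely many replacements, the second eigenvalue is at least $\kappa^2/32$. We then accept $T$ and add it to $U$.

**Counting.** Let $T_1,\dots,T_k$ be the sets accepted when the construction ends. The argument preceding (7) gives $k\le r$. If $k<r$, some nonzero slow $x$ has mean zero on every $T_\alpha$. Summing the spectral gap inequalities of these sets gives
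$$\|x\mathbf 1_U\|^2\le32\kappa^{-2}\mathcal J(x).$$
For $g=x-x\mathbf 1_U$, the stopping rule and $\mathcal J\le2\|\cdot\|^2$ give
$$\|g\|^2\le2\kappa^{-2}\mathcal J(g)\le2\kappa^{-2}\big(2\mathcal J(x)+4\|x\mathbf 1_U\|^2\big).$$
Hence $\|x\|^2\le K\mathcal J(x)\le K\varepsilon\|x\|^2$, which is impossible for small $\varepsilon_0$. Thus $k=r$. ∎

### B. Proof of Lemma 3

**Disjoint cutoffs.** Set $g_\alpha=P\mathbf 1_{T_\alpha}$ and $\chi_\alpha=(2g_\alpha-1)_+$. Since $g_\alpha\ge0$ and $\sum_\alpha g_\alpha\le1$, the supports $D_\alpha=\{g_\alpha>1/2\}$ are disjoint. Fix $\alpha$ and drop it from the notation. We have
$$\sum_im_i|g_i-\mathbf 1_T(i)|=2\,\partial T,\qquad \mathcal E(g)=\langle\mathbf 1_T,L(I+L)^{-2}\mathbf 1_T\rangle\le\partial T .$$
On $D\triangle T$ we have $|g-\mathbf 1_T|\ge1/2$, and on $D$ we have $1-g\le|g-\mathbf 1_T|$. So each of
$$m(D\triangle T),\qquad \sum_{i\in D}m_i(1-\chi_i),\qquad \mathcal E(\chi)$$
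is at most $4\,\partial T$. In particular, $\|\chi\|^2\ge m(T)/2$ and $\mathcal J(\chi)\le K\varepsilon\|\chi\|^2$.

A vector $v$ supported in $D$ and orthogonal to $\chi$ is orthogonal to all $r$ cutoffs. By (7), $\|\Pi v\|^2\le K\varepsilon\|v\|^2$, and so
$$\mathcal E(v)\ge\tfrac12\|v\|^2.\tag{13}$$

**Trimming.** Consider
$$\Phi(\psi)=\mathcal E(\psi)+\frac18\sum_{i\in D}m_i(1-\psi_i)(1+2\psi_i).$$
Start from $\psi=\chi$. Lower a coordinate by $\tau_i=\min\{\psi_i,1/(16\Delta)\}$ whenever this decreases $\Phi$. The process stops after at most $N(16\Delta+1)$ steps. Lowering coordinate $i$ changes $\Phi$ by at most
$$-\tau_im_i\Big(2(L\psi)_i+\tfrac18-\tfrac12\psi_i-\tau_i\Delta\Big).$$
The final vector satisfies $0\le\psi\le\chi$ and therefore
$$(L\psi)_i\le\tfrac14\psi_i-\tfrac1{32}\quad\text{whenever }\psi_i>0,\tag{14}$$
$$\mathcal E(\psi)+\frac18\sum_{i\in D}m_i(1-\psi_i)\le\Phi(\chi)\le K\varepsilon\,m(T).\tag{15}$$

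**Mass and boundary.** We take $C=\{\psi>\theta\}\subseteq D$ for some $\theta\in(0,1/16)$. For every such $\theta$, (15) gives $m(C\triangle T)\le K\varepsilon\,m(T)$. In particular, $m(C)\ge m(T)/2$.

A link cut at one of these thresholds either touches $D\cap\{\psi\le1/2\}$ or has $|\psi_i-\psi_j|\ge7/16$. By (15) and $\Delta\ge1/2$, these links have total weight at most $K\varepsilon\Delta\,m(T)$. Averaging over $\theta$ and using Cauchy–Schwarz, we find a threshold with
$$\mathcal E(\mathbf 1_C)\le16\sqrt{K\varepsilon\Delta\,m(T)\,\mathcal E(\psi)}\le K\varepsilon\sqrt\Delta\,m(C).$$

**Algebraic connectivity.** On any graph, expanding each edge term gives the identity
$$\mathcal E(\varphi z)=\sum_{i<j}w_{ij}\varphi_i\varphi_j(z_i-z_j)^2+\langle\varphi z^2,L\varphi\rangle.\tag{16}$$
Let $\varphi=(\psi-\theta)_+$. On $C$, (14) gives $L\varphi\le L\psi\le\frac14\varphi-\frac1{64}$.

Given $z$ on $C$, subtract a constant so that $\langle\varphi z,\chi\rangle=0$, and extend $z$ by zero. By (13) and (16),
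$$\tfrac12\|\varphi z\|^2\le\mathcal E_C(z)+\tfrac14\|\varphi z\|^2 ,$$
so $\|\varphi z\|^2\le4\,\mathcal E_C(z)$.

Next let $u=2-\psi$, which takes values in $[1,2]$. Every link leaving $C$ leads to a smaller value of $\psi$, so $L_Cu\ge-L\psi$ on $C$. Hence
$$\frac{L_Cu}{u}\ge\frac1{128}-\frac\varphi4\ge\frac1{256}-4\varphi^2\quad\text{on }C .$$
Apply (16) on the induced subgraph to the pair $u$ and $z/u$, and discard the nonnegative sum. This gives
$$\mathcal E_C(z)\ge\tfrac1{256}\|z\|^2-4\|\varphi z\|^2\ge\tfrac1{256}\|z\|^2-16\,\mathcal E_C(z).$$
Therefore $\sigma_2(C)\ge1/4352$. ∎

### C. Proof of Lemma 4

Let $C_0$ be the set of nodes outside the clusters. Give each $i\in C_0$ a supply $m_i$, give each pair $(i,j)$ capacity $4J_{ij}$, and make all cluster nodes sinks. By the hypothesis and the max-flow min-cut theorem, there is a flow $0\le F_{ij}\le4J_{ij}$, leaving only nodes of $C_0$, with
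$$o_i:=\sum_jF_{ij}=m_i+\sum_kF_{ki}\qquad(i\in C_0).$$
After cancelling cycles, we may assume that it is acyclic. The inflow and the outflow of any node $i$ are each at most $4m_i$.

Set $h_{i\alpha}=\mathbf 1_{C_\alpha}(i)$ for $i\notin C_0$. For $i\in C_0$, define recursively
$$h_{i\alpha}=\frac1{o_i}\sum_jF_{ij}h_{j\alpha}.$$
This is a membership matrix.

Given $x$, let $\bar x_\alpha$ be its mass-weighted mean on $C_\alpha$, and put $v_i=\sum_\alpha h_{i\alpha}(x_i-\bar x_\alpha)^2$. Since $\sigma_2(C_\alpha)\ge1/K$, we have $\sum_{i\notin C_0}m_iv_i\le K\mathcal E(x)$. For $i\in C_0$, Young's inequality gives
$$o_iv_i\le\sum_jF_{ij}\Big(\tfrac54v_j+5(x_i-x_j)^2\Big).$$
Sum over $i\in C_0$. Each pair carries flow in at most one direction, so
$$\sum_{i\in C_0}\Big(o_i-\tfrac54(o_i-m_i)\Big)v_i\le5\sum_{j\notin C_0}m_jv_j+20\,\mathcal J(x)\le K\mathcal E(x).$$
Each coefficient on the left is at least $m_i/4$, because $o_i\le4m_i$. Finally, $(Rx)_\alpha$ minimizes $c\mapsto\sum_im_ih_{i\alpha}(x_i-c)^2$. Hence
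$$\mathcal W(x)\le\sum_im_iv_i\le K\mathcal E(x),$$
which is (3). ∎
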